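# Exact Recovery of Chaotic Orbits from Gaussian Noise and the Cumulative Risk of Bayes Prediction

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The orbit of a deterministic system is observed with independent normal errors. For the standard chaotic examples, the posterior distribution of the state is known to be inconsistent at every noise level, even given the entire past and future of the data. We show that this is not a consequence of chaos. For a frame moving freely in a closed hyperbolic manifold of dimension $n$, an analytic, volume preserving and mixing system of positive entropy, the posterior is consistent at some positive noise level if and only if $n\ge 4$. In that case, for small noise, the squared error of the Bayes estimates summed over all $N$ states is bounded uniformly in $N$. The cumulative Kullback risk is then $hN+(k/2)\log N+O(1)$, where $h$ is the entropy and $k$ is the number of directions that are neither expanded nor contracted. For $n\le 3$ consistency fails, although almost every orbit can be distinguished from every other orbit. We also prove exact recovery for an open set of nonlinear maps of the torus, and we exhibit a finite-dimensional mixing system whose filter never forgets a smooth positive prior.

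*Keywords:* CHAOTIC DYNAMICAL SYSTEMS; CONSISTENCY OF THE POSTERIOR; CUMULATIVE KULLBACK-LEIBLER RISK; RESOLVABILITY; NONLINEAR FILTERING.

## 1. INTRODUCTION

In their discussion of Barron (1999), MacEachern and Berliner point out that the state of the baker's transformation cannot be learned from observations with normal error, however fast the Fisher information grows. They conclude that the dynamics itself often prevents reconstruction of a system's history. Barron's reply suggests bringing the analysis of cumulative Kullback risk to dynamical models. This paper uses that analysis to answer the underlying question: can the history of a smooth chaotic system ever be recovered exactly from Gaussian noise?

It can, and there is a critical dimension. The known obstruction is a false orbit that leaves the true one for a while and then rejoins it. Suppose, however, that the system has neutral directions, in which displacements neither grow nor decay. A returning orbit is then left with a permanent offset $\Delta$, which the data detect after about $|\Delta|^{-2}$ steps. If the offset is spread over $d$ dimensions, its chance of escaping detection for $g$ steps is of order $g^{-d/2}$. When these chances are summable, false orbits die out. When they are not, offsets cancel often enough to keep the posterior spread out at every noise level.

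We prove both assertions for free motion in a hyperbolic manifold, the classical model of chaos. On the consistent side we obtain a counterpart of the $(k/2)\log N$ risk formula of Clarke and Barron (1990). The expanding directions cost $h$ per observation, regardless of the noise level, and only the neutral directions count as parameters.

The negative results that form the background are those of Berliner and MacEachern (1993), MacEachern and Berliner (1995), Lalley (1999), Judd and Smith (2001), and Lalley and Nobel (2006). They rest on pairs of orbits that the data cannot separate. Positive results have required zero entropy (Furstenberg 1967), small bounded noise (Lalley 1999, Lalley and Nobel 2006), or a signal built as an error-correcting code by a measurable construction (Gray, Ornstein and Dobrushin 1980, Kieffer 1981). McGoff, Mukherjee and Pillai (2015) survey the area, and McGoff, Mukherjee, Nobel and Pillai (2015) treat the different problem of estimating the parameters of the dynamics. We know of no earlier smooth system of positive entropy, with a smooth invariant measure and a smooth observation function, that is recoverable in Gaussian noise.

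Several ingredients of the proofs are borrowed. Bounding information from both sides by exponential integrals follows Haussler and Opper (1997). The count of false orbits is modelled on the error analysis of convolutional codes (Viterbi 1967), and the role of $\sum g^{-d/2}$ is familiar from pinning models (Fisher 1984). The offsets arise from the non-integrability of the stable and unstable foliations, which Dolgopyat (1998) used to prove rapid mixing.

## 2. PRELIMINARIES ON RISK AND INFORMATION

### 2.1. *The Model*

Let $T$ be a continuous map of a compact metric space $\mathcal X$. Suppose it preserves a probability $\mu$, which serves as the prior, and has finite Kolmogorov-Sinai entropy $h$. Let $(X_t)_{t\in\mathbb Z}$ be stationary, with $X_0\sim\mu$ and $X_{t+1}=TX_t$. We observe

$$Y_t=\Phi(X_t)+\sigma Z_t,$$

where $\Phi$ is a continuous one-to-one map into a Euclidean space and the $Z_t$ are standard normal vectors, independent of each other and of the orbit. Put $\beta=1/(2\sigma^2)$ and $Y^N=(Y_0,\ldots,Y_{N-1})$. The Kullback divergence between the distributions of $Y^N$ for initial states $x$ and $x'$ is $\beta\,\mathcal E_N(x,x')$, where

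$$\mathcal E_N(x,x')=\sum_{t=0}^{N-1}|\Phi(T^tx)-\Phi(T^tx')|^2 .$$

The prior average of the cumulative Kullback risk of the predictive densities is the mutual information $I_N(\beta)=I(X_0;Y^N)$. By stationarity the individual risks $I_{N+1}-I_N$ are non-increasing. Their limit is

$$r(\beta)=\lim_N I_N(\beta)/N=\inf_N I_N(\beta)/N .$$

We measure reconstruction by the total squared error

$$M_N(\beta)=\sum_{t=0}^{N-1}E\big|\Phi(X_t)-E[\Phi(X_t)\mid Y^N]\big|^2 .$$

By martingale convergence $M_N/N$ tends to $m(\beta)$, the mean squared error for $\Phi(X_0)$ given all $Y_t$, $t\in\mathbb Z$. We speak of *exact recovery* when $m(\beta)=0$. Equivalently, for almost every $X_0$, the posterior given $Y_{-N},\ldots,Y_N$ converges almost surely to the point mass at $X_0$.

### 2.2. *Three Known Facts*

The first is the integral form of the resolvability bound (Barron 1999, Section 4),

$$I_N(\beta)\le -E\log\int \exp\{-\beta\,\mathcal E_N(X_0,x')\}\,\mu(dx'). \tag{1}$$

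The second is the cutoff rate bound (Gallager 1968). For a bounded random vector $U$ with an independent copy $U'$,

$$I(U;U+\sigma Z)\ge-\log E\exp\{-\beta|U-U'|^2/4\}. \tag{2}$$

The third is the identity of Guo, Shamai and Verdú (2005), which in our notation reads

$$\frac{d}{d\beta}I_N(\beta)=M_N(\beta). \tag{3}$$

Here $M_N$ is continuous and non-increasing in $\beta$.

### 2.3. *The Critical Noise Level*

The following adapts to our setting a relation that is familiar for discrete signals and for codes (Guo, Shamai and Verdú 2005, Merhav, Guo and Shamai 2010).

**Lemma 1:** *We have $r(\beta)=\int_0^\beta m$ and $h=\int_0^\infty m$.*

*Proof of Lemma 1:* The first identity follows from (3) by bounded convergence. For the second, take a finite partition of $\mathcal X$ whose cells have null boundaries and have images under $\Phi$ of diameter at most $\epsilon$. Let $P_t$ be the cell containing $X_t$. The chain rule gives

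$$H(P_0,\ldots,P_{N-1})-NH(P_0|Y_0)\le I_N(\beta)\le H(P_0,\ldots,P_{N-1})+N\beta\epsilon^2 .$$

The entropy rate of $(P_t)$ tends to $h$ as $\epsilon\to0$, so $r(\beta)\le h$. For a fixed partition, $H(P_0|Y_0)\to0$ as $\beta\to\infty$ by Fano's inequality. Hence $r(\beta)\to h$. This completes the proof of Lemma 1.

Since $m$ is non-increasing, there is a critical level $\sigma_c\in[0,\infty]$. For $\sigma<\sigma_c$ recovery is exact and $r=h$. For $\sigma>\sigma_c$ recovery fails and $r<h$. Both $\sigma_c=\infty$ and consistency in information, meaning $r=0$, are equivalent to $h=0$. For a chaotic system the question is therefore whether $\sigma_c$ is positive.

## 3. CONSISTENCY OF THE POSTERIOR FOR FREE MOTION

Take a closed, connected, oriented manifold of dimension $n\ge2$ and curvature $-1$. A state consists of a point of the manifold and a positively oriented orthonormal frame at that point. The point moves at unit speed along the geodesic in the direction of the first vector, and the frame is carried by parallel transport. Let $\mathcal X$ be the space of frames, $\mu$ its normalized volume, and $T$ the motion over a fixed sampling interval $\tau>0$. Put

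$$d=n-1,\qquad b=e^\tau,\qquad k=1+d(d-1)/2 .$$

The map $T$ expands $d$ directions by the factor $b$ and contracts $d$ directions by the same factor. The other $k$ directions are neutral. They are the time shift and the rotations about the direction of travel. The system is mixing (Moore 1966), and by the entropy formula of Pesin (1977) it has $h=d\log b$.

We assume that $\Phi$ is Lipschitz with a Lipschitz inverse, as is any smooth embedding.

**Theorem 1:** *(a) If $n\ge4$, then $0<\sigma_c<\infty$. Moreover there are constants $\sigma_0\in(0,1/2]$ and $C$ such that for all $\sigma\le\sigma_0$ and all $N\ge1$,*

$$M_N\le C\sigma^2\log(1/\sigma)\qquad\text{and}\qquad\Big|I_N-hN-\frac k2\log N\Big|\le C\log(1/\sigma).$$

*(b) If $n\le3$, then $\sigma_c=0$.*

*(c) For the geodesic flow, in which the state and its observation are reduced to position and velocity, $\sigma_c=0$ in every dimension.*

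The bound on $M_N$ concerns a sum of $N$ errors. Thus the noise level can be held fixed, and the whole orbit is still reconstructed to within a small uniform error with high probability, however long it is. A single state is estimated from $Y_{-N},\ldots,Y_N$ with mean squared error $O(1/N)$, as in a regular parametric problem. Since the individual prediction risks are monotone, they equal $h+O(1/N)$.

Parts (a) and (c) together show that noisy readings of position and velocity never determine the path, while for $n\ge4$ they do so once the orientation is also read, with small noise. We do not find the value of $\sigma_c$ in (a), and the quantitative bounds are proved only for $\sigma\le\sigma_0$.

## 4. LOCAL GEOMETRY AND A RESOLVABILITY BOUND

### 4.1. *Coordinates*

We use the standard description $\mathcal X=\Gamma\backslash G$, where $G=SO^0(n,1)$ and $\Gamma$ is a torsion-free cocompact lattice. The measure $\mu$ is invariant under right multiplication by $G$, and $Tx=xa$ for a fixed $a\in G$. The neutral group $G_0\cong\mathbb R\times SO(d)$ commutes with $a$. There are homomorphisms $u,s:\mathbb R^d\to G$, whose images are normalized by $G_0$, such that

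$$a^{-1}u(v)a=u(bv),\qquad a^{-1}s(w)a=s(w/b). \tag{4}$$

If $x'=xg$, we call $g$ a relative position of the pair. After $t$ steps it becomes $a^{-t}ga^t$.

Give $G$ a left-invariant Riemannian metric. Write $|g|$ for the distance from $g$ to the identity and $\rho$ for the induced distance on $\mathcal X$. Then $\rho(x,xg)\le|g|$, with equality for all $g$ in a neighborhood of the identity that does not depend on $x$. Right multiplication by elements of a bounded set is uniformly Lipschitz. A small $g$ factors uniquely and smoothly into elements $u(v)$, $z\in G_0$ and $s(w)$, in any prescribed order, and

$$|g|\asymp|v|+|z|+|w| . \tag{5}$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the system and on $\Phi$.

### 4.2. *The Offset*

For small $v$ and $w$, factor $u(-v)s(w)=s(\tilde w)\,z(v,w)\,u(\tilde v)$. Then $|\tilde w|\asymp|w|$, and $z(v,w)$ is the identity when $v=0$ or $w=0$. The Campbell-Hausdorff formula therefore gives

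$$\frac{\partial}{\partial v}\log z(v,w)=-[\,\cdot\,,w]+O\big(|w|(|v|+|w|)\big). \tag{6}$$

Here $[v,w]$ is the Lie bracket of the generators of $u(v)$ and $s(w)$. Up to nonzero constant factors, its time component is $\langle v,w\rangle$ and its rotation component is $vw^T-wv^T$. In particular $|[v,w]|\asymp|v||w|$.

Consider two nearby pieces of expanding leaf, $\{p\,u(v)\}$ and $\{p\,s(w)z_*u(v')\}$, with $z_*\in G_0$ small. The relative position of their points is

$$u(-v)\,s(w)z_*u(v')=s(\tilde w)\,\Delta(v)\,u\big(v'-\psi(v)\big),\qquad \Delta(v)=z(v,w)z_* , \tag{7}$$

where $u(-\psi(v))=z_*^{-1}u(\tilde v)z_*$. We call $\Delta(v)$ the *offset*. It is unchanged by the dynamics. By (6), it multiplies distances between values of $v$ by a factor comparable to $|w|$.

### 4.3. *Tubes and Splicing*

For small $\eta$, define the tube around $x$ to be the set of points $x\,u(v)z\,s(w)$ with

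$$|v|\le\eta b^{-N},\qquad |z|\le\eta N^{-1/2},\qquad |w|\le\eta .$$

By (4), every $x'$ in the tube stays within $C\eta$ of the orbit of $x$ for $0\le t<N$, and

$$\mathcal E_N(x,x')\le C\eta^2,\qquad \mu(\text{tube})\ge c\,\eta^{2d+k}e^{-hN}N^{-k/2}. \tag{8}$$

Restricting (1) to one tube, with $\eta$ of order $(1+\beta)^{-1/2}$, gives in every dimension

$$I_N(\beta)\le hN+\frac k2\log N+C\log(2+\beta). \tag{9}$$

We also need a crude way to join orbits. Suppose $\rho(x,x')\le\epsilon$ is small, and write $x'=x\,u(v)z\,s(w)$. The orbit of $x\,u(v)$ stays within $C\epsilon$ of the orbit of $x$ in the past and of the orbit of $x'$ in the future. Repeating this gives the following *splicing property*. If a sequence follows $T$ except for $q$ jumps of size at most $\epsilon$, then some orbit stays within $C^q\epsilon$ of it at all times, provided that $C^q\epsilon$ is small.

## 5. PROOF OF EXACT RECOVERY

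The main estimate says that the orbits starting on one expanding leaf form a code of rate $h$.

**Lemma 2:** *Transience. Suppose $d\ge3$. For every sufficiently small $\delta$ there are constants $\lambda$ and $C$ with the following property. If $V,V'$ are independent and uniform on the centered cube of side $\delta$ in $\mathbb R^d$, then for all $x$ and $N$,*

$$E\exp\Big\{-\lambda\sum_{t=0}^{N-1}\rho\big(xu(V)a^t,\;xu(V')a^t\big)^2\Big\}\le Ce^{-hN}.$$

*Proof of Lemma 2:* Let $\mathcal D_t$ be the dyadic partition of the cube into cubes of side in $(\delta b^{-t}/2,\ \delta b^{-t}]$. The partitions are nested, each cube has boundedly many children, and $\mathcal D_t$ has at least $e^{ht}$ members. The *plaque* of $Q\in\mathcal D_t$ is the set $\{xu(v)a^t:v\in Q\}$. Let $\theta$ be a fixed multiple of $\delta$ such that all plaques have diameter at most $\theta/2$.

Call a pair of cubes of the same level *close* if the least distance between their plaques is at most $\theta$, and *far* otherwise. Write $\rho_t$ for this least distance for the cubes of level $t$ that contain $V$ and $V'$. It suffices to bound $E\exp\{-\lambda\sum_t\rho_t^2\}$.

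Parametrize the plaques of a close pair at level $t$ as in (7). Then $v$ and $v'$ range over cubes of side comparable to $\delta$. We use just two properties, in which the displayed constants do not depend on $\theta$.

(i) The offset $\Delta$ is Lipschitz, and $|v'-\psi(v)|\le C\theta$. So long as $b^j|v'-\psi(v)|\le c$, the $j$th iterates of the two points are at distance at least $c\{|\Delta(v)|+b^j|v'-\psi(v)|\}$.

(ii) If the parent pair is far, then either $\Delta$ has a Lipschitz inverse, with a constant depending only on $\theta$, or $|\Delta(v)|+|v'-\psi(v)|\ge c\theta$ for all $v,v'$.

Property (i) follows from (4), (5) and (7). For (ii), note that one step earlier the two points were at a distance exceeding $\theta$ and at most $C\{|w|+|\Delta(v)|+|v'-\psi(v)|\}$. If $|w|\ge\theta/(2C)$, the first alternative holds by (6). Otherwise the second holds.

Suppose now that the $g$ levels $t,\ldots,t+g-1$ are all close. At each of these levels every point of one plaque is within $2\theta$ of every point of the other. If $\theta$ is small enough, induction on $j$ using (i) gives

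$$b^j|v'-\psi(v)|\le C\theta,\qquad 0\le j<g, \tag{10}$$

for all $v,v'$ in the cubes of level $t+j$. From here on $\delta$ and $\theta$ are fixed, and constants may depend on them.

There are two consequences. First, given $V$ and the pair at level $t$, at most $C$ cubes of level $t+g-1$ can contain a value of $V'$ that produces such a run. Second, let $v$ be the coordinate of $V$. Then (i) gives $\rho_{t+j}\ge c|\Delta(v)|-Cb^{-j}$, and so

$$\sum_{j=0}^{g-1}\rho_{t+j}^2\ge cg|\Delta(v)|^2-C .$$

Assume that the run is preceded by a far level. Under the first alternative of (ii), the conditional probability that $|\Delta(v)|\le\epsilon$ is at most $C\epsilon^d$. Hence $E\exp\{-cg|\Delta(v)|^2\}\le Cg^{-d/2}$. Under the second alternative, (10) shows that either $g\le C$ or $|\Delta(v)|\ge c$. In both cases

$$E\Big[\sum\exp\Big\{-\sum_{j=0}^{g-1}\rho_{t+j}^2\Big\}\Big]\le Cg^{-d/2}. \tag{11}$$

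Here $V$ is uniform on its cube of level $t$, and the outer sum is over those descendants of the other cube for which all $g$ levels are close.

Write the expectation over $V'$ as a sum over $\mathcal D_{N-1}$, each term having weight at most $Ce^{-hN}$. Classify the terms by their far levels. If there are $q$ of them, let $g_1,\ldots,g_q\ge0$ be the lengths of the close runs that follow them. These numbers determine the length of the initial close run, because the total length is $N$.

Take $\lambda\ge1$, and carry out the sums and conditional expectations from the last level backward. By (11), each far level together with its following run contributes a factor of at most $Ce^{-\lambda\theta^2}(1+g_i)^{-d/2}$, whatever came before. The initial run contributes at most $C$. Therefore

$$E\exp\Big\{-\lambda\sum_t\rho_t^2\Big\}\le Ce^{-hN}\sum_{q\ge0}\Big(Ce^{-\lambda\theta^2}\sum_{g\ge0}(1+g)^{-d/2}\Big)^q .$$

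The inner series converges because $d\ge3$, and the outer series converges for large $\lambda$. This completes the proof of Lemma 2.

Lemma 2 and (2) already give $I_N(\beta)\ge hN-C$ for large $\beta$, so that $\sigma_c>0$ by Lemma 1. For the sharper conclusions we add the information carried by the neutral directions.

**Lemma 3:** *Suppose $d\ge3$. There is a $\beta_0>0$ such that for $\beta_0\le\beta\le3\beta_0$ and all $N$,*

$$I_N(\beta)\ge hN+\frac k2\log\frac{N}{M_N(\beta)}-C .$$

*Proof of Lemma 3:* Lemma 2 also holds for $T^{-1}$, with $u$ and $s$ exchanged. Take $\delta$ and $\lambda$ that serve for both. Choose $\beta_0$ so that $\beta_0|\Phi(x)-\Phi(x')|^2\ge8\lambda\rho(x,x')^2$ for all $x,x'$.

Pick a time $t$ whose term in $M_N$ is at most $M_N/N$. Represent the state at that time as

$$X_t=p\,\exp(\zeta)\,u(V)\,s(W).$$

The four variables are independent, $p$ has distribution $\mu$, $\zeta$ is uniform on a small ball in the $k$-dimensional Lie algebra of $G_0$, and $V,W$ are uniform on the cube of Lemma 2. This gives $X_t$ the correct distribution $\mu$. By the chain rule,

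$$I_N\ge I(\zeta;Y^N|p)+I(V;Y^N|p,\zeta)+I(W;Y^N|p,\zeta,V).$$

Given $p$, the variable $\zeta$ is a Lipschitz function of $\Phi(X_t)$. It can therefore be estimated with mean squared error at most $CM_N/N$. The normal distribution maximizes entropy for a given second moment, so the first term is at least $(k/2)\log(N/M_N)-C$.

The third term is at least $ht-C$. This follows from (2) and the backward version of Lemma 2, applied to $Y_t,Y_{t-1},\ldots,Y_0$.

For the second term put $Y^+=(Y_t,\ldots,Y_{N-1})$ and condition throughout on $p,\zeta$. Then

$$I(V;Y^N)\ge I(V,W;Y^+)-I(W;Y^+|V).$$

By (4), setting $W=0$ changes the mean of $Y^+$ by a vector of bounded norm. Consequently $I(W;Y^+|V)\le C$. For the same reason, the squared distance between two means of $Y^+$ is at least half its value with $W=0$ in both, less a constant. Now (2) and Lemma 2 give $I(V,W;Y^+)\ge h(N-t)-C$. Adding the three bounds completes the proof of Lemma 3.

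*Proof of Theorem 1(a):* For $\beta_0\le\beta\le3\beta_0$ let $F(\beta)=I_N(3\beta_0)-I_N(\beta)$. Then $F'=-M_N$ by (3), while (9) and Lemma 3 give $F\le(k/2)\log M_N+C$. Hence

$$\frac{d}{d\beta}\,e^{-2F/k}=\frac2k\,M_N\,e^{-2F/k}\ge c .$$

Integrating over $[\beta_0,2\beta_0]$ shows that $F(2\beta_0)\le C$, uniformly in $N$. Since $M_N$ is non-increasing, $M_N(3\beta_0)\le F(2\beta_0)/\beta_0\le C$. Lemma 3 then gives

$$I_N(\beta)\ge I_N(3\beta_0)\ge hN+\frac k2\log N-C,\qquad\beta\ge3\beta_0 .$$

Together with (9) this is the assertion about $I_N$. Finally, for $\beta\ge6\beta_0$,

$$M_N(\beta)\le\frac{I_N(\beta)-I_N(3\beta_0)}{\beta-3\beta_0}\le\frac{C\log(2+\beta)}{\beta}.$$

This is the assertion about $M_N$, and it implies $m(\beta)=0$. The critical level is finite because $h>0$.

## 6. PROOF OF INCONSISTENCY

We prove (b) and (c) together, working on the space of frames. Let $K$ be the trivial group in case (b) and $SO(d)$ in case (c). In both cases $\Phi$ is a Lipschitz function on $\mathcal X$ that is invariant under $K$, and the observed system has entropy $h=d\log b$. The group $G_0/K$ is abelian, of dimension $\kappa\in\{1,2\}$.

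Fix $\beta$. It suffices to find one $N$ with $I_N(\beta)<hN$. For then $r(\beta)<h$, and Lemma 1 gives $m(\beta)>0$. We obtain this by placing many disjoint tubes inside the integral in (1).

### 6.1. *Detours*

Every orbit of the group $u(\mathbb R^d)$ is dense in the compact space $\Gamma\backslash G$ (Veech 1977). Fix a small $\delta$. For each $p\in\mathcal X$ there is then a $v_0$ with

$$p\,u(v_0)=p\,s(w)z_*,\qquad \delta/2<|w|<\delta,\qquad |z_*|<\delta^3 .$$

A solution for one $p$ persists, after a small change, for nearby $p$. By compactness we may therefore choose $v_0,w,z_*$ measurably in $p$, with $v_0$ bounded.

Let $x=p\,u(v)$, with $v$ in the centered cube of side $\delta$, and put $y=p\,s(w)z_*u(\psi(v))$. By (7),

$$y=x\,u(v_1)=x\,s(\tilde w)\Delta(v),\qquad |v_1|\le C,\qquad|\tilde w|\asymp\delta . \tag{12}$$

The orbit of $y$ is a *detour*. It approaches the orbit of $x$ geometrically fast in the past, and that of $x\Delta(v)$ geometrically fast in the future.

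Let $\xi\in\mathbb R^\kappa$ be the logarithm of the class of $\Delta(v)$ in $G_0/K$. By (6), its derivative in $v$ is within $O(\delta^2)$ of a linear map onto $\mathbb R^\kappa$ with singular values comparable to $\delta$. In case (b) that map is onto because it is one-to-one and $\kappa=d$. In case (c) it is a multiple of $v\mapsto\langle v,w\rangle$. Also $|\xi|=O(\delta^3)$ at $v=0$.

Suppose $v$ is uniform on a centered cube of side between $\delta/2$ and $\delta$. A change of variables shows that $\xi$ has a density that is at most $C$ everywhere and at least $c$ on a fixed ball about zero. Constants now depend on $\delta$.

Represent the true initial state as $X_0=x\,u(V)$, with $x\sim\mu$ and $V$ uniform on the centered cube of side $\delta$, and condition on $x$. Let $\mathcal F_t$ be generated by the cube of $\mathcal D_t$ that contains $V$. Then $X_t=p_tu(v_t)$, where $p_t$ is the center of the plaque. Given $\mathcal F_t$, the vector $v_t$ is uniform on a cube of the kind just described. Thus every time $t\ge0$ offers a detour $y_t$, with offset $\Delta_t$ and logarithm $\xi_t$, and the density bounds for $\xi_t$ hold conditionally on $\mathcal F_t$.

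### 6.2. *Detours that Cancel*

Let $\ell$ be a large integer, and set

$$\varepsilon=\ell^{-10},\qquad \alpha=2\ell^{-1/4},\qquad L=\lceil\ell^{1/8}\rceil .$$

Let $\bar\xi_t$ be the value of $\xi_t$ when $V$ is moved to the center of its cube in $\mathcal D_{t+L}$. It is $\mathcal F_{t+L}$-measurable, and $|\bar\xi_t-\xi_t|\le Cb^{-L}\le\varepsilon^2$.

Only times that are multiples of a large constant $j_0$ will be used for detours. Call such a time $t\ge L$ *fresh* if, for every such time $t'\in[t-L,t)$, we have $|\bar\xi_{t'}|>\alpha$ throughout the current cube of $\mathcal D_t$. This event belongs to $\mathcal F_t$. If it fails, then $|\xi_{t'}|\le2\alpha+Cb^{t'-t}$ for one of these $t'$. Given $\mathcal F_{t-L}$, that has probability at most $CL\alpha+Cb^{-j_0}$, which is below $1/2$ when $j_0$ and $\ell$ are large.

Call $t$ *active* if it is fresh and $|\bar\xi_t|\le\alpha$. Distinct active times are more than $L$ apart. For a ball $B$ of radius $\varrho\ge\varepsilon$, the density bounds give

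$$P\{\bar\xi_t\in B\mid\mathcal F_t\}\le C\varrho^\kappa,\qquad P\{t\text{ active},\ \bar\xi_t\in B\mid\mathcal F_{t-L}\}\ge c\varrho^\kappa, \tag{13}$$

where the second bound requires $B\subset\{|\xi|\le\alpha\}$.

Divide time into blocks of length $\ell$. A *loop* in a block consists of five active times $t_0<\cdots<t_4$ with the following properties. The time $t_0$ lies between $\ell/10$ and $\ell/2$ steps after the start of the block. The gaps $g_i=t_i-t_{i-1}$ lie in $[\ell^{1/2},\ell/10]$. The sums $S_i=\bar\xi_{t_0}+\cdots+\bar\xi_{t_i}$ satisfy

$$|S_{i-1}|\le g_i^{-1/2}\quad(1\le i\le4),\qquad |S_4|\le\varepsilon .$$

**Lemma 4:** *Recurrence. For large $\ell$, the block starting at time $t$ contains a loop with conditional probability, given $\mathcal F_t$, at least $c\,\ell\,\varepsilon^2(\log\ell)^4$.*

*Proof of Lemma 4:* Fix five admissible times. Each successive requirement places $\bar\xi_{t_i}$ in a ball that is determined by $\mathcal F_{t_i-L}$ and contained in $\{|\xi|\le\alpha\}$. By (13), the five times form a loop with probability at least $c\,\varepsilon^\kappa\prod_ig_i^{-\kappa/2}$. Since $\kappa\le2$, the sum of these probabilities over all choices of times is at least

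$$c\,\ell\,\varepsilon^\kappa\Big(\sum_{\ell^{1/2}\le g\le\ell/10}\frac1g\Big)^4\ge c\,\ell\,\varepsilon^\kappa(\log\ell)^4 .$$

Now take two different sets of five times, with total sums $S_4$ and $S_4'$. They cannot both be loops unless the distinct times in their union are more than $L$ apart, so assume this.

If their last times differ, apply the first bound in (13) at each last time, beginning with the later one. If the last times agree, two loops require $|S_4|\le\varepsilon$ and $|S_4-S_4'|\le2\varepsilon$. The difference $S_4-S_4'$ is a nonempty signed sum over earlier times, so apply (13) at the common last time and then at the last time in that sum. In either case both sets are loops with probability at most $C\varepsilon^{2\kappa}$.

There are at most $\ell^{10}$ pairs of sets, so these probabilities total at most $C\varepsilon^\kappa$. Bonferroni's inequality and $\varepsilon^\kappa\ge\varepsilon^2$ complete the proof of Lemma 4.

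### 6.3. *Completion of the Proof*

Take $N=\lfloor\varepsilon^{-2}(\log\ell)^{-8/3}\rfloor$. Whether a block contains a loop is determined by $\mathcal F_t$ at its endpoint. By Lemma 4, the number of complete blocks before time $N$ that contain a loop stochastically dominates a binomial variable with mean at least $c(\log\ell)^{4/3}$. With probability at least $1/2$ we can therefore select loops in

$$J=\lfloor c_1(\log\ell)^{4/3}\rfloor$$

different blocks, where $c_1\le1$ is a small constant. Note that $NJ^2\varepsilon^2\le1$.

For a subset $A$ of the selected loops, list all their times as $t_1<\cdots<t_q$, where $q=5|A|$. Let $z_0$ be the identity and $z_i=\Delta_{t_i}z_{i-1}$. The class of $z_i$ in $G_0/K$ has logarithm $\xi_{t_1}+\cdots+\xi_{t_i}$. Its norm is at most $2J\varepsilon$ between loops, and at most $2J\varepsilon+g^{-1/2}$ during a gap of length $g$ within a loop. In particular the $z_i$ stay in a bounded set.

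Define a sequence that takes all these detours. Set $\hat x_t=(T^{t-t_i}y_{t_i})z_{i-1}$ when $|t-t_i|\le L$. At other times set $\hat x_t=X_tz_i$, where $i$ is the number of detours already taken. By (12), this sequence follows $T$ except for $2q$ jumps of size at most $Cb^{-L}$. The splicing property provides a point $x^A$ whose orbit is within $C^{2q}b^{-L}$ of it. This is less than $\varepsilon$ for large $\ell$, because $q\le5J$ and $L\ge\ell^{1/8}$.

The geometrically decaying part of each detour adds at most $C$ to $\mathcal E_N(X_0,x^A)$. The term $g^{-1/2}$ in the offset adds at most $C$ for each gap within a loop. The remaining errors add at most $CNJ^2\varepsilon^2\le C$. Hence

$$\mathcal E_N(X_0,x^A)\le C(|A|+1).$$

Suppose a loop belongs to $A$ but not to $A'$, and let $t$ be its first time. Up to right multiplication by $K$ and errors that vanish as $\ell\to\infty$, the two orbits are then at $X_ts(\tilde w)$ and at $X_t$. The base points of these frames are a distance comparable to $\delta$ apart, and $K$ does not move base points. So for a fixed small $\eta$, the tubes around the $2^J$ points $x^A$ are disjoint. By (8), the integral in (1) is at least

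$$c\,e^{-hN}N^{-k/2}\sum_Ae^{-C\beta(|A|+1)}=c\,e^{-hN}N^{-k/2}e^{-C\beta}\big(1+e^{-C\beta}\big)^J .$$

When there are too few loops we use the single tube around $X_0$. Taking expectations gives

$$I_N(\beta)\le hN+\frac k2\log N+C(1+\beta)-\frac J2\log\big(1+e^{-C\beta}\big).$$

Here $\log N\le20\log\ell$, whereas $J$ is of order $(\log\ell)^{4/3}$. Thus $I_N(\beta)<hN$ for large $\ell$. This completes the proof of Theorem 1.

## 7. TWO CONSEQUENCES

### 7.1. *Identifiability without Consistency*

The inconsistency in Theorem 1(b) is not caused by indistinguishable pairs of orbits. Suppose $x'\ne x$, and that their distributions for the two-sided data are not mutually singular. Then the squared distances between the two orbits are summable. By (4) and (5), $x'=x\,u(v)=x\,s(w)$ for some $v$ and $w$. Writing $x=\Gamma g$, we obtain $g^{-1}\gamma g=u(v)s(-w)$ for some $\gamma\in\Gamma$ other than the identity.

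Let $e_+$ and $e_-$ be null vectors of the Lorentz form fixed by the groups $u$ and $s$, respectively. Let $f(g)$ be the Lorentz product of $e_+$ and $ge_-$. Then $f=f(1)$ on every product $u(v)s(w)$. On the other hand, $\gamma$ is conjugate to an element of $G_0$ with nonzero time component, and there $f\ne f(1)$. So $f(g^{-1}\gamma g)-f(1)$ is an analytic function of $g$ that is not identically zero, and it vanishes only on a null set.

Since $\Gamma$ is countable, almost every state can be tested without error against each single alternative. The posterior is nevertheless inconsistent at every noise level when $n\le3$. This is a natural instance of the gap, emphasized in Barron (1999), between identifiability and the global conditions needed for consistency.

### 7.2. *A Prior that Is Never Forgotten*

Without data, a mixing system forgets any prior that has a density, since the distribution of the current state converges weakly to the uniform one. Observations can destroy this property.

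Let $n\ge4$. Let the frame move in a connected finite regular cover of the manifold with at least two sheets. Such covers exist because $\Gamma$ is residually finite. Suppose that only the projection of the frame to $\mathcal X$ is observed, through $\Phi$.

**Corollary:** *For every small $\eta>0$ there is a prior $\nu$ with a smooth positive density such that, for all sufficiently small $\sigma$, the following holds for every $N$. If $X_0\sim\nu$, the posterior for the current state $X_{N-1}$ given $Y^N$ assigns expected probability at least $1-\eta$ to the ball of radius $\eta$ about its true value. The posterior computed from the uniform prior assigns that ball probability at most $1/2$.*

*Proof of the Corollary:* Let $\nu$ give probability at least $1-\eta/4$ to a ball $B$ of radius $\eta$. Under the uniform prior, Theorem 1(a) and Markov's inequality provide estimates of the $N$ projected states that are all within $\eta/2$ of the truth, except with probability $C\eta^{-2}\sigma^2\log(1/\sigma)$. The density of $\nu$ is bounded, so under $\nu$ this probability is at most $\eta/4$ for small $\sigma$.

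Lift the first estimate to the sheet nearest $B$. Lift each later estimate to the sheet nearest the image under $T$ of the preceding lift. When $\eta$ is small compared with the distance between sheets, induction shows that the last lift is within $\eta/2$ of $X_{N-1}$, with probability at least $1-\eta/2$. A draw from the posterior has the same joint distribution with the data as the true state, so it satisfies the same bound. This proves the first assertion.

The uniform prior and the likelihood are invariant under the deck transformations, which commute with $T$. The resulting posterior therefore gives equal probability to the disjoint translates of a small ball. This proves the second assertion.

Filters for uniformly expanding maps do forget smooth priors (Bröcker and Del Magno 2017). Failure of forgetting with nondegenerate noise was established by van Handel (2012) and Rebeschini and van Handel (2015), whose signals live on infinite product spaces. The idea of hiding a symmetry from the observations comes from their work. Here the signal is an analytic mixing flow on a compact manifold.

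## 8. NONLINEAR MAPS OF THE TORUS

Exact recovery does not depend on homogeneity. Let $b\ge2$ be an integer and $d\ge3$. On the torus $\mathbb T^d\times\mathbb T^k$, with the uniform prior, consider

$$T(x,z)=(bx,\ z+\varphi(x)),$$

where $\varphi:\mathbb T^d\to\mathbb R^k$ is twice continuously differentiable. The first coordinate is the expanding part of a baker's transformation, and it drives $k$ angles. The entropy is $h=d\log b$. As before, $\Phi$ and its inverse are Lipschitz.

**Theorem 2:** *Suppose that for all $x$, all $v\ne0$, and all $e\in\mathbb Z^d\setminus b\mathbb Z^d$,*

$$\big|\{D\varphi(x+e/b)-D\varphi(x)\}v\big|>\frac{2}{b-1}\max_y|D\varphi(y)v| . \tag{14}$$

*Then $0<\sigma_c<\infty$.*

*Proof of Theorem 2:* We apply the proof of Lemma 2 to the initial states $(x+V,z)$, so we need only verify (i) and (ii). The plaques of level $t$ are pieces of the graph of

$$F_t(v)=z+\sum_{i=1}^t\varphi(v/b^i),\qquad v\in\mathbb R^d .$$

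The first two derivatives of $F_t$ are bounded uniformly in $t$. Two close plaques lie over points $v$ and $v'+e$, where $e\in\mathbb Z^d$ and $|v'-v|\le2\theta$. Put $\psi(v)=v$ and $\Delta(v)=F_t(v+e)-F_t(v)$, the latter taken modulo $\mathbb Z^k$.

By the periodicity of $\varphi$, the $j$th iterates of the two points differ by $b^j(v'-v)$ in the first coordinate and by $\Delta(v)+O(b^j|v'-v|)$ in the second. This gives (i).

If $e\in b\mathbb Z^d$, the same formula holds for $j=-1$, so a far parent pair gives the second alternative of (ii). Otherwise consider

$$D\Delta(v)=\sum_{i=1}^tb^{-i}\big\{D\varphi((v+e)/b^i)-D\varphi(v/b^i)\big\}.$$

By (14) and compactness, the first term applied to any unit vector exceeds the sum of the others in norm by a fixed margin. Since the second derivatives are bounded, $\Delta$ has a Lipschitz inverse on small cubes. This is the first alternative of (ii).

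The conclusion of Lemma 2 therefore holds. With (2) it gives $r(\beta)\ge h$ for large $\beta$, and Lemma 1 completes the proof of Theorem 2.

Condition (14) is preserved by small changes in $D\varphi$, and it is satisfied by trigonometric polynomials. Let $\omega$ range over the coordinate vectors of $\mathbb Z^d$ and the sums of two distinct coordinate vectors. Let $\varphi$ consist of the real and imaginary parts of $(2\pi j)^{-1}e^{2\pi ij\langle\omega,x\rangle}$, for $1\le j\le b$. Then $|D\varphi(y)v|^2=b\sum_\omega\langle\omega,v\rangle^2$.

The square of the left side of (14) is $2b\sum\langle\omega,v\rangle^2$, where the sum is over those $\omega$ for which $\langle\omega,e\rangle$ is not divisible by $b$. These $\omega$ span $\mathbb R^d$. Indeed, they include some coordinate vector $\omega_1$, and for each other coordinate vector $\omega_2$ they include either $\omega_2$ or $\omega_1+\omega_2$. The ratio of the two sums is thus bounded below by a constant depending only on $d$, and (14) holds for all large $b$.
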